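# Secure Kalman Fusion under Asynchronous Sampling: A Blinding Attack and the Minimal Dimension of Local Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of secure estimators that split the Kalman filter into one local estimate per sensor and apply a memoryless fusion rule. For every state dimension $n\ge2$ and any number $m\ge2$ of sensors, we construct a plant whose state is observable from each sensor alone. One corrupted sensor, by timing its packets, removes the state from all the other local estimates at infinitely many instants. Every memoryless fusion rule then has unbounded mean-square error. We also determine the exact cost of a repair, in the worst case over $2p$-sparse observable plants whose sampling gaps lie below a threshold set by the system matrices. To withstand $p$ corrupted sensors and recover the attack-free Kalman estimate with high probability, linear local estimates of dimension $2n$ are necessary and sufficient. If data from different sensors may be mixed linearly, the exact total dimension is $(2p+2)n$. In a bounded-noise model, the local lower bound extends to continuous nonlinear local estimates.

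## I. Introduction

Power grids and other networked plants are monitored by sensors that an adversary may take over. Tolerating $p$ corrupted sensors generally requires observability after any $2p$ sensors are removed [2], and several estimators achieve bounded error under this condition [3], [4]. Since attacks are rare, one also wants the estimator to agree with the Kalman filter (KF) in normal operation.

The decomposition-fusion method pursues both goals. It writes the Kalman estimate as a combination of $n$-dimensional local estimates, one per sensor, and replaces that combination by a robust fusion rule. For periodic synchronous sampling, the method succeeds under spectral conditions on the plant and the filter [5], [6]. Without attacks, the order of the decomposition can be reduced further [7].

For asynchronous sampling, Li, Nguyen, Teixeira, Mo, and Johansson introduced spatio-temporal attacks, which may alter, retime, delete, or forge packets. Their median-based estimator [8] gives up Kalman optimality. In [1], they decompose the asynchronous KF itself and claim both Kalman recovery and an attack-independent error bound, again with $n$ numbers per sensor. Other work treats attacks on transmission schedules [9] and secure observers with nonuniform synchronous samples [10]. We know of no lower bound on the dimension needed to meet both goals.

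In [1], each local estimate uses the values of one sensor but the time-stamps of all sensors. We treat those time-stamps as a control input. The underlying algebraic fact is Ballantine's theorem that every real matrix with positive determinant is a product of positive definite matrices [11]. It has been used to steer transition matrices by feedback [12], [13]. Our input is more restricted, since it is the positive sampling rate of one scalar sensor and acts only through a Riccati equation.

The contributions, for $n\ge2$ and memoryless fusion, are as follows.

1. We construct an undamped plant, with periodically and simultaneously sampled honest sensors, in which one corrupted sensor blinds every honest local estimate of [1] (Theorems 1 and 2). The attack-independent bound claimed in [1] therefore fails, and no other fusion rule restores it.
2. On this plant, security and Kalman recovery together require linear local estimates of dimension $n+\lceil n/(m-2p)\rceil$. For $m=2p+1$ this is $2n$, and even a joint linear summary needs dimension $(2p+2)n$ (Theorem 3). Under bounded noise, continuous nonlinear local estimates obey the same local bound (Theorem 4).
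3. We give estimators that match these bounds for every plant with the same redundancy, provided the sampling gaps are short enough (Theorem 5).

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $W^\dagger$ for the pseudo-inverse. The average of a $2\pi$-periodic function $F$ is $\langle F\rangle$. The letter $\kappa$ denotes a positive constant that may change from line to line. It may depend on the plant and on $p$, but not on the time, the attack, or the estimator under examination.

## II. Problem Formulation

We first recall the model and the decomposition of [1], and then define the estimators to be compared.

### A. Plant, sampling, and attacks

Consider
$$\dot x(t)=Ax(t)+w(t),\qquad y_i(s)=C_ix(s)+v_i(s),\quad s\in\Gamma_i,\quad i=1,\dots,m, \tag{1}$$
with $x(t)\in\mathbb R^n$ and scalar $y_i$. Here $x(0)\sim\mathcal N(0,\Sigma)$, $w$ is white Gaussian noise of intensity $Q\succ0$, and $v(s)\sim\mathcal N(0,R(s))$ with $R(s)\preceq\bar R$. The initial state, the process noise, and the vectors $v(s)$ at distinct instants are independent. The sets $\Gamma_i\subset(0,\infty)$ are deterministic, locally finite, and unbounded.

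**Definition 1 (admissible schedule).** A schedule $(\Gamma_i)$ is admissible if, for each $i$, the set $\{0\}\cup\Gamma_i$ has gaps at most $T_{\max}$ and contains no two points whose difference lies in
$$\mathcal T^*=\{T>0:\ e^{\lambda T}=e^{\lambda'T}\text{ for two distinct eigenvalues }\lambda,\lambda'\text{ of }A\}.\qquad\triangleleft$$

This is the sampling condition of [1, Assumption 2]. The pair $(A,C)$ is *$r$-sparse observable* if it stays observable after any $r$ rows of $C$ are deleted.

Sensor $i$ sends packets $(i,s,y_i(s))$. A *$p$-sparse attack* replaces the streams of at most $p$ sensors by arbitrary locally finite streams.

### B. The decomposition of the KF

Let $t_k$ be the received time-stamps and put $A[k]=e^{A(t_{k+1}-t_k)}$. Let $K[k]$ be the Kalman gain for these time-stamps. Its column $K_i[k]$ is zero when sensor $i$ is silent at $t_k$. With $\Pi[k-1]=(I-K[k]C)A[k-1]$, the decomposition of [1] is
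$$\begin{aligned}\zeta_i[k]&=\Pi[k-1]\zeta_i[k-1]+K_i[k]y_i[k],\qquad \zeta_i[0]=0,\\ G_i[k]&=\Pi[k-1]G_i[k-1]A[k-1]^{-1}+K_i[k]C_i.\end{aligned}\tag{2}$$
The Kalman estimate is $\hat x=\sum_i\zeta_i$, and $\zeta_i$ serves as an estimate of $G_ix$. When every sensor observes the whole state, the initialization in [1] is $G_i[0]=I/m$. We extend all these quantities to times between stamps by propagating them with zero gain.

### C. Secure and Kalman-recovering estimators

Let $\mathbf y_i$ be the vector of values received from sensor $i$ with stamps up to $t$, and let $\mathbf y$ stack these vectors.

**Definition 2 (dimension).** A two-stage estimator has the form
$$\check x(t)=\psi(B\mathbf y),\tag{3}$$
where the matrix $B$ and the Borel map $\psi$ may depend in any way on $t$ and on all received time-stamps. Its *total dimension* is the number of rows of $B$. It has *local dimension* $d$ if $B\mathbf y=(B_1\mathbf y_1,\dots,B_m\mathbf y_m)$ and each $B_i$ has $d$ rows. $\triangleleft$

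This class contains every bank of linear time-varying local filters with $d$ states each, followed by a memoryless fusion rule. The estimator of [1] has local dimension $n$.

**Definition 3.** An estimator is *secure* if $\mathbb E|\check x(t)-x(t)|^2$ is bounded uniformly over $t$, admissible schedules, and $p$-sparse attacks. It is *Kalman-recovering* if, without attacks, $\Pr(\check x(t)=\hat x(t))>0$ for every $t$ and every admissible schedule. $\triangleleft$

We ask for the smallest dimension at which both properties can hold.

## III. A Blinding Attack on the Decomposition

This section introduces the plant, shows how time-stamps steer $G_i$, and then drives $G_i$ to zero.

### A. The plant

Fix $n,m\ge2$. Let $A$ be block diagonal with blocks
$$4^a\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad a=1,\dots,\lfloor n/2\rfloor,$$
followed by a $1\times1$ zero block if $n$ is odd. Every $C_i$ equals $(\sqrt2,0)$ on each $2\times2$ block and $1$ on the $1\times1$ block. For parameters $\varepsilon,h>0$, set
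$$Q=\varepsilon^2I,\qquad R(s)=h^{-1}I,\qquad \Sigma=\varepsilon m^{-1/2}I.\tag{4}$$

The vector $c(t)=(C_ie^{At})^\top$ has entries $\sqrt2\cos 4^at$ and $\sqrt2\sin4^at$, and a last entry $1$ if $n$ is odd. Hence $|c|^2=n$ and $\langle cc^\top\rangle=I$. Each sensor alone observes the state, so the plant is $(m-1)$-sparse observable. Its eigenvalues are simple, and $\mathcal T^*\subset\pi\mathbb Q$.

### B. Time-stamps as a control input

The rotated state $z(t)=e^{-At}x(t)$ is a Brownian motion of intensity $\varepsilon^2I$, and $y_i(s)=c(s)^\top z(s)+v_i(s)$. With $P$ the Kalman covariance, define
$$Y=\varepsilon e^{-At}P^{-1}e^{At},\qquad J_i=Ye^{-At}G_ie^{At},\qquad u=\varepsilon t.$$
Between stamps, $dY^{-1}/du=I$ and $e^{-At}G_ie^{At}$ is constant. At a stamp, the covariances before and after the update satisfy $I-KC=P_+P_-^{-1}$, and $K_i=hP_+C_i^\top$ for each active sensor. Therefore
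$$dY=-Y^2du+\sum_{i=1}^m dN_i,\qquad dJ_i=-YJ_i\,du+dN_i,\tag{5}$$
where $N_i(u)=\varepsilon h\sum_s c(s)c(s)^\top$, summed over the received stamps $s\le u/\varepsilon$ of sensor $i$. Initially $(Y,J_i)=X^*:=(\sqrt m\,I,\ I/\sqrt m)$.

For small $\varepsilon$ and $h$, a sensor with period $h$ has $N_i(u)\approx uI$. This leads to the averaged system
$$\dot Y=-Y^2+S(u),\qquad \dot J=-YJ+I,\tag{6}$$
whose input $S$ is the total information rate. The first lemma identifies the rates that timing can produce. The *block means* of a matrix are the averages of its diagonal entries over the blocks of $A$.

**Lemma 1.** The space $\mathcal V=\operatorname{span}\{c(t)c(t)^\top:t\in\mathbb R\}$ consists of the symmetric matrices whose block means are all equal. There is a linear map $S\mapsto\rho_S$ from $\mathcal V$ to real trigonometric polynomials such that $\langle\rho_Scc^\top\rangle=S$ and $\rho_I\equiv1$. $\triangleleft$

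*Proof:* See Appendix A.1.

Call $S\in\mathcal V$ *feasible* if $\rho_S\ge m$ everywhere. Such an $S$ arises on average when $m-1$ sensors sample at rate $1/h$ and the last samples at rate $(\rho_S-m+1)/h$.

A parametrized family of inputs is *regular* if its values are feasible and it is jointly smooth in $u$ and the parameter on each of finitely many fixed compact time intervals covering its domain.

**Lemma 2.** Start (6) at $(yI,J_0)$ with $y>0$, and let $\det M_0>0$. There is a closed ball $\mathcal U$ about $M_0$ with the following property. For every $\delta>0$, there are $\beta,\Lambda>0$ and a regular family $S(\cdot\,;M)$, $M\in\mathcal U$, at whose final time
$$Y=\Lambda I,\qquad \|\beta^{-1}J-(I+MJ_0)\|\le\delta.\qquad\triangleleft$$

*Proof:* See Appendix A.2.

The term $MJ_0$ comes from an honest sensor's old samples, and the term $I$ from its fresh ones. Choosing $MJ_0=-I$ makes them cancel. The next theorem makes this cancellation exact in the sampled filter.

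### C. Blinding the local estimates

**Theorem 1 (blinding).** There are $\varepsilon_0,\bar\lambda>0$, depending only on $n$ and $m$, such that the following holds for the plant above whenever $\varepsilon,h\le\varepsilon_0$. Let sensors $1,\dots,m-1$ sample with period $h$ and arbitrary offsets in $(0,h]$. Then there is a deterministic sequence of stamps for sensor $m$, with gaps in $[h/\bar\lambda,2h]$, for which
$$G_1(t)=0$$
at infinitely many sampling instants $t$ of sensor 1. At these instants, $G_i(t)=0$ also for every $i<m$ with the same offset as sensor 1. $\triangleleft$

*Proof:* See Appendix A.3.

We call these times the *blinding instants*. For Lemma 3 and Theorems 2–4, take any $T_{\max}>0$. Fix $\varepsilon\le\varepsilon_0$ and a rational $h\le\min\{\varepsilon_0,T_{\max}/4\}$, and let $\Gamma_1=\dots=\Gamma_{m-1}=h\mathbb Z_{>0}$.

Write $e^{-At}\zeta_i(t)=W_i\mathbf y_i$. The matrices $W_1,\dots,W_{m-1}$ coincide. We denote them by $W$, with columns $W(s)$. Let $\mathcal O_i$ be the matrix with rows $c(s)^\top$, one for each stamp $s\le t$ of sensor $i$.

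**Lemma 3.** If $\varepsilon_0$ is small enough, there are $\kappa,\mu>0$ such that at every blinding instant $t$,
$$|W(s)|\le\kappa e^{-\mu(t-s)},\qquad WW^\top\succeq\kappa^{-1}I,\tag{7}$$
$$\|W\mathcal O_1\|\le\kappa e^{-\mu t},\qquad \Big\|I-\sum_{i=1}^mW_i\mathcal O_i\Big\|\le\kappa e^{-\mu t}.\tag{8}$$
The same bounds hold at time $t$ for an admissible schedule $\Gamma^t$ that differs only in the stamps of sensor $m$. $\triangleleft$

*Proof:* See Appendix A.4.

**Theorem 2 (failure of every fusion rule).** Let sensor $m$ be corrupted and send the value $0$ at the stamps of Theorem 1. At every blinding instant $t$, every Borel map $\psi$ satisfies
$$\mathbb E\big|\psi(\zeta_1(t),\dots,\zeta_m(t))-x(t)\big|^2\ \ge\ \mathbb E|x(t)|^2-\kappa\ \ge\ n\varepsilon^2t-\kappa.\qquad\triangleleft$$

*Proof:* See Appendix A.5.

Thus no fusion rule improves on the zero estimate by more than a constant, even if it knows which sensor is corrupted. The attack is open-loop and uses no measurements.

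**Remark 1.** For $m\ge3$ and $p=1$, the example satisfies Assumptions 1–5 of [1]. Theorem 1 contradicts [1, Lemma 1], which asserts that $G_i$ keeps its row space. The error bound of [1, Theorem 3] involves the inverses of the $G_i$. It therefore depends on the attack through the time-stamps, and Theorem 2 excludes any bound that does not. The proof of [1, Lemma 1] proposes perturbing the gain when $G_i$ degenerates. Theorem 3 below limits what such a perturbation can achieve. $\triangleleft$

## IV. Minimal Dimension of a Secure Estimator

We now allow arbitrary local estimates. The lower bounds come first, followed by a matching design.

### A. Lower bounds

For an estimator (3), define the attack-free loss of its first stage as
$$\Delta=\mathbb E\big|\hat x(t)-\mathbb E[\hat x(t)\mid B\mathbf y]\big|^2.$$
It is at most the estimator's excess mean-square error over the KF. Kalman recovery forces $\Delta=0$, because the conditional law of $\hat x(t)$ given $B\mathbf y$ is Gaussian and has an atom only when its covariance vanishes.

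**Theorem 3 (linear first stage).** Let $p\ge1$ and $m\ge2p+1$. For the plant of Section III, consider an estimator (3) such that either

(a) its local dimension is less than $n+\lceil n/(m-2p)\rceil$, or

(b) $m=2p+1$ and its total dimension is less than $(2p+2)n$.

For each blinding instant $t$, under the authentic schedule $\Gamma^t$, some $p$-sparse attack that only adds a deterministic signal to the values yields
$$\mathbb E|\check x(t)-x(t)|^2\ \ge\ \kappa^{-1}\min\{t,\Delta^{-1/2}\}-\kappa.\tag{9}$$
In particular, the estimator cannot be both secure and Kalman-recovering. $\triangleleft$

*Proof:* See Appendix A.6.

A measurable local map can encode all of a sensor's data in one real number, so some regularity is needed for any dimension bound. In a bounded-noise model, continuity is enough. Call a realization of (1) *$\delta$-bounded* if $|w|\le\delta$ and $|v_i|\le\delta$ throughout, with $x(0)$ arbitrary.

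**Theorem 4 (continuous first stage).** Let $p\ge1$ and $m\ge2p+1$. For the plant of Section III, let $\check x(t)=\psi(f_1(\mathbf y_1),\dots,f_m(\mathbf y_m))$, where the $f_i$ are continuous maps into $\mathbb R^d$ and $\psi$ is arbitrary. All these maps may depend on $t$ and on the time-stamps. Suppose there are $\delta,E>0$ such that, for all large $t$, all admissible schedules, and all $\delta$-bounded realizations:

(S) $|\check x(t)-x(t)|\le E$ under every $p$-sparse attack;

(K) $\check x(t)=\hat x(t)$ whenever there is no attack and $|\hat x(t)-x(t)|\le\delta$.

Then $d\ge n+\lceil n/(m-2p)\rceil$. $\triangleleft$

*Proof:* See Appendix A.7.

### B. A matching estimator

The design keeps $\zeta_i$ and adds a compressed second estimate. As in [8], the second estimate uses only the sensor's own packets. A subset search in the manner of [2] turns these second estimates into a secure estimate $\tilde x$. The Kalman estimate is then clipped to a ball about $\tilde x$, which is a limited-translation rule [14].

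**Theorem 5 (upper bounds).** Let $(A,C)$ be any $r$-sparse observable pair with $r\ge2p$. There is $T_0=T_0(A,C)>0$ such that the following holds for $T_{\max}\le T_0$ and all $Q,\bar R,\Sigma$. For every $\gamma>0$, there is an estimator of local dimension $n+\lceil n/(r+1-2p)\rceil$, and one of total dimension $(2p+2)n$, each satisfying
$$\begin{aligned}\mathbb E|\check x(t)-x(t)|^2&\le2\gamma^2+\kappa&&\text{under every $p$-sparse attack},\\ \Pr(\check x(t)\ne\hat x(t))&\le\kappa e^{-\gamma^2/\kappa}&&\text{without attacks},\end{aligned}\tag{10}$$
for all $t$ and all admissible schedules. Here $\kappa$ does not depend on $\gamma$. Both estimators also satisfy (S) and (K) for suitable $\delta$ and $E$. $\triangleleft$

*Proof:* See Appendix A.8.

The pair of Section III has $r=m-1$. For every $T_{\max}$, Theorem 3 applies to it with suitable covariances (4). Hence the bounds meet.

**Corollary 1.** Let $n\ge2$ and $r\ge2p\ge2$. In the worst case over the plants and sampling bounds covered by Theorem 5, the least local dimension of a secure, Kalman-recovering estimator (3) is exactly
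$$n+\Big\lceil\frac{n}{r+1-2p}\Big\rceil.$$
For $r=2p$ this equals $2n$, and the least total dimension is exactly $(2p+2)n$. $\triangleleft$

**Remark 2.** The first term suffices for Kalman recovery alone, by (2). The second suffices for security alone, by using $\tilde x$. In the worst case the two costs add in full, and no amount of redundancy brings the dimension down to the value $n$ used in [1], [5], [6]. $\triangleleft$

**Remark 3.** Dimension counts the inputs of the fusion rule. A recursive realization of (10) with at most $2n$ filter states per sensor is given at the end of Appendix A.8. The fusion step searches over sets of $p$ sensors, and we make no claim about its computational efficiency. $\triangleleft$

## V. Conclusion

This paper showed that one sensor's time-stamps can remove the state from all the other local estimates of a decomposed asynchronous KF. With memoryless fusion and short sampling gaps, security and Kalman recovery together require exactly $2n$ linear coordinates per sensor in the worst case over $2p$-sparse observable plants. The attack uses an undamped plant with small process noise, and its rate factor $\bar\lambda$ was not optimized. The least blinding rate for a given plant and the best exponent of $\Delta$ in (9) remain open.

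## Appendix

### A.1. Proof of Lemma 1

A symmetric matrix $E$ is orthogonal to $\mathcal V$ exactly when $c^\top Ec\equiv0$. The frequencies $4^a$, $2\cdot4^a$, and $4^a\pm4^b$ with $a>b$ are positive and pairwise distinct. Comparing Fourier coefficients shows that $c^\top Ec\equiv0$ exactly when the off-diagonal blocks of $E$ vanish, its diagonal blocks are multiples of the identity, and $\operatorname{tr}E=0$. Taking the orthogonal complement gives the first claim.

The linear map $E\mapsto\langle(c^\top Ec)cc^\top\rangle$ sends $\mathcal V$ to itself. Its quadratic form $\langle(c^\top Ec)^2\rangle$ is positive definite on $\mathcal V$, so the map is invertible there. Set $\rho_S=c^\top Ec$, where $E$ is the preimage of $S$. The preimage of $I$ is $I/n$, so $\rho_I\equiv1$. ∎

### A.2. Proof of Lemma 2

We need a version of the factorization in [11] whose factors can be produced by timing. Let $\mathcal D=\{D\in\mathcal V:D^2\in\mathcal V\}$.

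**Lemma 4.** If $\det M_0>0$, there are $D_1,\dots,D_\nu\in\mathcal D$ and smooth real functions $\sigma_j$ on a closed ball $\mathcal U$ about $M_0$ such that
$$M=e^{-\sigma_\nu(M)D_\nu}\cdots e^{-\sigma_1(M)D_1},\qquad M\in\mathcal U.\qquad\triangleleft$$

*Proof:* We first show that $\mathcal D$ generates the Lie algebra of all $n\times n$ matrices. For $n=2$, the set $\mathcal D$ contains all symmetric matrices, which suffices.

Let $n\ge3$. Let $Z_a$ equal $\operatorname{diag}(1,-1)$ on the $a$-th $2\times2$ block and zero elsewhere. Take coordinates $i,j$ in different blocks, with $i=n$ if $n$ is odd, and put $F=e_ie_j^\top+e_je_i^\top$. Consider
$$D=F+\sum_a\theta_aZ_a,$$
where $\theta_a^2=1/2$ if block $a$ contains $i$ or $j$, and $\theta_a^2=1$ otherwise. All block means of $D$ are $0$ and all block means of $D^2$ are $1$. Hence $D\in\mathcal D$.

The signs of the $\theta_a$ are free, so $F$ and every $Z_a$ lie in the span of $\mathcal D$. If block $a$ contains $j$, then $[Z_a,F]=\pm(e_je_i^\top-e_ie_j^\top)$. The Lie algebra therefore contains $e_ie_j^\top$ and $e_je_i^\top$. The allowed pairs $\{i,j\}$ form a connected graph on $\{1,\dots,n\}$, so these matrices generate all traceless matrices. Finally, $I\in\mathcal D$.

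The remaining argument is standard [15]. Let $\mathcal G$ be the group of finite products of matrices $e^{\sigma D}$ with $\sigma\in\mathbb R$ and $D\in\mathcal D$. The span of $\{gDg^{-1}:g\in\mathcal G,\ D\in\mathcal D\}$ contains $\mathcal D$ and is invariant under each $[D,\cdot\,]$. It is therefore the whole matrix space.

Choose a basis $g_lD_lg_l^{-1}$ of that space. The map $\sigma\mapsto\prod_lg_le^{\sigma_lD_l}g_l^{-1}$ is a local diffeomorphism at $0$ with values in $\mathcal G$. Thus $\mathcal G$ is an open subgroup of the connected group $\{\det>0\}$, and so equals it. Now write $M=(MM_0^{-1})M_0$. Use the local diffeomorphism for the first factor and a fixed factorization for the second. ∎

*Proof of Lemma 2:* Fix a smooth function $\varphi$ supported in $(0,1)$ with integral $1$. For $0\le v\le\nu\ell$, put
$$\Omega(v)=\ell^{-1}\sum_{j=1}^\nu\sigma_j(M)\,\varphi(v/\ell-j+1)\,D_j.$$
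The summands have disjoint supports, so $\tilde S=\Omega'+(I+\Omega)^2$ lies in $\mathcal V$. As $\ell\to\infty$, we have $\Omega\to0$ and $\tilde S\to I$ uniformly in $v$ and $M\in\mathcal U$. Fix $\ell$ so that $\|\Omega\|\le1/2$ and $\rho_{\tilde S}\ge1/2$.

Take $\Lambda>\max\{y,\sqrt{2m}\}$. We prescribe $Y$ in three phases and set $S=\dot Y+Y^2$. Time is counted from the start of each phase.

In the first phase, $Y=(y+\Lambda^2u)I$ until $Y=\Lambda I$. This takes less than $1/\Lambda$, and $S$ is a multiple of $I$ exceeding $\Lambda^2I$.

In the second phase, $Y=\Lambda(I+\Omega(\Lambda u))$ for a time $\nu\ell/\Lambda$. Here $S=\Lambda^2\tilde S$, which is feasible. On the $j$-th subinterval the values of $Y$ commute, so the transition matrix of $\dot X=-YX$ there is $e^{-\ell}e^{-\sigma_jD_j}$.

The transition matrix across the two phases is therefore $\alpha M$, where the scalar $\alpha\ge e^{-\nu\ell-1}$ does not depend on $M$. Since $Y\succ0$, all forward transition matrices have norm at most $1$. After the two phases,
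$$J=\alpha MJ_0+E,\qquad\|E\|\le(\nu\ell+1)/\Lambda.$$

In the third phase, hold $Y=\Lambda I$ for a time $\Lambda^{-1}\ln(1+\alpha\Lambda)$. Solving (6) gives
$$J=\frac{\alpha MJ_0+E+\alpha I}{1+\alpha\Lambda}.$$
Put $\beta=\alpha/(1+\alpha\Lambda)$. The error $\|E\|/\alpha$ is at most $\delta$ for large $\Lambda$. The durations do not depend on $M$, so the family is regular. ∎

### A.3. Proof of Theorem 1

Distances between pairs $(Y,J)$ are measured by the larger of the two spectral norms. Constants in $O(\cdot)$ depend only on $n$ and $m$.

*Step 1: a cycle of the averaged system.* Start (6) at $X^*$. If $n$ is even, put $J_0=I/\sqrt m$. If $n$ is odd, first apply Lemma 2 with $\delta=1/4$ and the single matrix $M=\sqrt m\operatorname{diag}(-2,-\tfrac12,1,\dots,1)$, and call the resulting value $J_0$. A positive multiple of $J_0$ is then within $1/4$ of $\operatorname{diag}(-1,\tfrac12,2,\dots,2)$, so $\det J_0<0$. In both cases $Y$ is a positive multiple of $I$, and $M_0=-J_0^{-1}$ has positive determinant.

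Choose $\varrho>0$ so that $M=(\Theta-I)J_0^{-1}$ lies in the ball of Lemma 2 for every $n\times n$ matrix $\Theta$ with $\|\Theta\|\le\varrho$. Apply that lemma with $\delta=\varrho/4$. At the resulting time $u_*$, we have $\|\beta^{-1}J-\Theta\|\le\varrho/4$. By continuity and compactness, there is $r_0\in(0,1/4]$ such that the same inputs give
$$\|\beta^{-1}J(u_*)-\Theta\|\le\varrho/2\tag{11}$$
from every initial pair within $r_0$ of $X^*$, with $Y$ symmetric.

After $u_*$, apply $S=mI$. Diagonalizing $Y$ shows that $Y\to\sqrt mI$, and then $J\to I/\sqrt m$. The convergence is uniform over bounded initial data with $Y\succeq0$. Hence there is $u_c>u_*$ at which all these trajectories are within $r_0/2$ of $X^*$. This defines a regular family $S(u;\Theta)$ on $[0,u_c]$.

*Step 2: realization by time-stamps.* Consider a cycle $(t_0,t_0+u_c/\varepsilon]$ at whose start the true pair $(Y,J_1)$ is within $r_0$ of $X^*$. Define
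$$\lambda(t)=\rho_{S(\varepsilon(t-t_0);\Theta)}(t)-(m-1).$$
Then $1\le\lambda\le\bar\lambda$ for a constant $\bar\lambda=\bar\lambda(n,m)$. Sensor $m$ places a stamp at each $t$ in the cycle with $\int_{t_0}^t\lambda\in h\mathbb Z_{>0}$. The gaps lie in $[h/\bar\lambda,2h]$, including those between consecutive cycles.

Between successive stamps, the integral of $\lambda cc^\top$ differs from $hcc^\top$ at the later stamp by $O(h^2)$. A cycle contains $O(1/(\varepsilon h))$ stamps. The increment of $N_m$ from $t_0$ to any $t$ in the cycle is thus $\varepsilon\int_{t_0}^t\lambda cc^\top+O(h)$.

By Lemma 1, $\lambda cc^\top-S+(m-1)I$ is a finite sum of terms $a_k(\varepsilon(t-t_0))e^{\mathrm ikt}$ with integers $k\ne0$. The coefficients $a_k$ are uniformly bounded and have uniformly bounded variation. Integration by parts shows that the integral of this sum is $O(1)$. The same reasoning applies to the periodic sensors with $\lambda\equiv1$. Measuring $u$ and the $N_i$ from the start of the cycle, we obtain
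$$N_1(u)=uI+O(\varepsilon+h),\qquad\sum_iN_i(u)=\int_0^uS+O(\varepsilon+h),$$
uniformly in $u\le u_c$, $\Theta$, $t_0$, and the offsets.

In both (5) and (6), $Y$ is positive definite and is bounded above by its initial value plus the accumulated input. The flow of $-Y$ is contractive. So $Y$ and $J$ are $O(1)$ on the cycle in both systems. Grönwall's inequality, applied to the integral equations, now shows that solutions of (5) and (6) with the same initial pair differ by $O(\varepsilon+h)$. For small $\varepsilon_0$, (11) gives
$$\|\beta^{-1}J_1(u_*)-\Theta\|\le\varrho,\tag{12}$$
and the true pair ends the cycle within $r_0$ of $X^*$.

*Step 3: exact cancellation.* Since $\lambda\ge1$, the stamps move continuously with $\Theta$. Hence $N_m$ depends continuously on $\Theta$ in $L^1[0,u_c]$. By Grönwall's inequality, so does $Y$ in $L^1$, and then $J_1$ in the uniform norm.

By (12), the continuous map $\Theta\mapsto\Theta-\beta^{-1}J_1(u_*)$ sends the ball $\|\Theta\|\le\varrho$ into itself. Brouwer's theorem gives a fixed point, at which $J_1(u_*)=0$. Between its own samples, $J_1$ follows an invertible linear flow. It therefore already vanishes at the latest sampling instant of sensor 1, and so does $G_1$.

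The cycle ends within $r_0$ of $X^*$, so the construction can be repeated forever, starting from $t_0=0$. Sensors with the same stamps as sensor 1 have the same $J_i$, by (5). ∎

### A.4. Proof of Lemma 3

Each cycle starts with $Y\succeq I$, and $Y^{-1}$ grows by at most $u_cI$ during it. Together with Step 2 above, this gives $\underline yI\preceq Y\preceq\bar yI$ at all times, with positive constants depending only on $n$ and $m$.

In this proof we regard $Y$ as a function of $t$. Let $\Psi(t,s)$ be the transition matrix of $dX/dt=-\varepsilon YX$. Then $\|\Psi(t,s)\|\le e^{-\mu(t-s)}$ with $\mu=\varepsilon\underline y$. The computation that led to (5) gives
$$W_i(s)=\varepsilon hY(t)^{-1}\Psi(t,s)c(s),\qquad e^{-At}G_i(t)e^{At}=W_i\mathcal O_i+m^{-1/2}Y(t)^{-1}\Psi(t,0).$$
The first bound in (7) follows at once. The bounds (8) follow from $G_1(t)=0$ and $\sum_iG_i=I$. The last identity holds because $Y$ and $\sum_iJ_i$ solve the same linear equation in (5) with the same initial value.

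For $t-s\le2\pi$, we have $\Psi(t,s)=I+O(\varepsilon)$. Thus, for small $\varepsilon_0$,
$$h\sum_{s\in\Gamma_1\cap(t-2\pi,t]}\Psi(t,s)c(s)c(s)^\top\Psi(t,s)^\top=2\pi I+O(\varepsilon+h)\succeq I.$$
Hence $WW^\top\succeq\varepsilon^2h\bar y^{-2}I$, which completes (7).

To obtain $\Gamma^t$, move the finitely many stamps of sensor $m$ in $(0,t]$ slightly to the left, onto rational points. Replace its later stamps by $t+h\mathbb Z_{>0}$. All stamps are now rational and all gaps are at most $4h$, so the schedule is admissible. As in Step 3, $Y(t)$ and $\Psi(t,\cdot)$ depend continuously on the moved stamps, none of which crosses $t$. A small enough move preserves (7) and (8) with $\kappa$ doubled. ∎

### A.5. Proof of Theorem 2

We have $\zeta_m=0$. Let $\chi$ stack the vectors $W\mathbf y_i$ for $i<m$. The measurement noises are independent of each other and of the state, so (7) gives $\operatorname{Cov}(\chi)\succeq\kappa^{-1}I$. Moreover,
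$$\operatorname{Cov}(W\mathbf y_i,z(t))=W\mathcal O_1(\Sigma+\varepsilon^2tI)-\varepsilon^2\sum_s(t-s)W(s)c(s)^\top.$$
By (7) and (8), this is bounded uniformly over blinding instants. The Gaussian conditioning formula then gives $\mathbb E\big|\mathbb E[z(t)\mid\chi]\big|^2\le\kappa$. The least mean-square error of any function of $\chi$ is therefore at least $\mathbb E|z(t)|^2-\kappa$. Finally, $e^{At}$ is orthogonal and $\mathbb E|z(t)|^2=\operatorname{tr}\Sigma+n\varepsilon^2t$. ∎

### A.6. Proof of Theorem 3

Put $q=m-2p$ and $\tau=\min\{t,\Delta^{-1/2}\}$. We may assume that $\tau$ exceeds a large constant, since (9) is otherwise trivial. Define the ramp $f(s)=\max\{0,1-(t-s)/\tau\}$, and let $\mathcal O_i^\tau$ have rows $f(s)c(s)^\top$. Since $0\le1-f(s)\le(t-s)/\tau$ and $\tau\le t$, Lemma 3 gives, for $i<m$,
$$\|W\mathcal O_i^\tau\|\le\kappa/\tau,\qquad\|\mathcal O_i^\tau\|\le\kappa\sqrt\tau,\qquad\|W^\dagger\|\le\kappa,\qquad WW^\dagger=I.\tag{13}$$

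*Step 1: a two-point bound.* Suppose there are $g=(g_i)\in\ker B$, a vector $b\ne0$, and a set $\mathcal S$ of $q$ sensors with
$$|g_i-\mathcal O_i^\tau b|\le\kappa|b|/\sqrt\tau,\qquad i\in\mathcal S.\tag{14}$$
We show that (9) follows, using a noisy version of the indistinguishability argument of [2].

Scale $(g,b)$ so that $|b|^2=\tau$. Let $\omega$ denote the Gaussian outcome, consisting of the path $z$ on $[0,t]$ and all measurement noises up to $t$. Let $\vartheta$ be the shift that adds $f(\cdot)b$ to $z$ and adds $g_i-\mathcal O_i^\tau b$ to the noise of each $i\in\mathcal S$. Since $f(0)=0$, its squared Cameron–Martin norm is
$$\|\vartheta\|^2=\frac{|b|^2}{\varepsilon^2\tau}+h\sum_{i\in\mathcal S}|g_i-\mathcal O_i^\tau b|^2\le\kappa.$$
By the Cameron–Martin theorem [16], the law of $\omega+\vartheta$ has a density with respect to that of $\omega$, and the second moment of this density is $e^{\|\vartheta\|^2}$.

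Split the sensors outside $\mathcal S$ into sets $\mathcal C_1$ and $\mathcal C_2$ of size $p$. Attack 1 adds $\mathcal O_i^\tau b-g_i$ to each sensor in $\mathcal C_1$. Attack 2 adds $g_i-\mathcal O_i^\tau b$ to each sensor in $\mathcal C_2$.

The data under attack 2 at $\omega+\vartheta$ exceed the data under attack 1 at $\omega$ by exactly $g$. The estimates are thus equal, while the states at time $t$ are $|b|$ apart. The error norms under the two attacks satisfy $e_1(\omega)+e_2(\omega+\vartheta)\ge\sqrt\tau$. Taking expectations and applying the Cauchy–Schwarz inequality gives
$$\sqrt\tau\le(\mathbb Ee_1^2)^{1/2}+e^{\|\vartheta\|^2/2}(\mathbb Ee_2^2)^{1/2}.$$
So one of the two attacks has mean-square error at least $\tau/\kappa$.

*Step 2: the constraint imposed by $\Delta$.* Let $g\in\ker B$ be a unit vector, and let $\mathbf v\sim\mathcal N(0,h^{-1}I)$ stack the measurement noises. The scalar $g^\top\mathbf v$ is independent of the pair $(z,\ \mathbf v-gg^\top\mathbf v)$. That pair determines $B\mathbf y$, and it determines $e^{-At}\hat x$ up to the term $(g^\top\mathbf v)\sum_iW_ig_i$. Hence $\Delta\ge h^{-1}|\sum_iW_ig_i|^2$. For every $g\in\ker B$, it follows that
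$$\Big|\sum_iW_ig_i\Big|\le\sqrt h\,|g|/\tau.$$

Suppose such a $g$ is supported on one sensor $i<m$, with $g_i=\mathcal O_i^\tau b+W^\dagger\eta$. Then (13) gives $|\eta|\le\kappa|b|/\tau+\kappa(\sqrt\tau|b|+|\eta|)/\tau$. Since $\tau$ is large,
$$|\eta|\le\kappa|b|/\sqrt\tau.\tag{15}$$

*Step 3: case (a).* The hypothesis on the local dimension $d$ is equivalent to $qd<n+qn$. Take $\mathcal S=\{1,\dots,q\}$. Put $g_i=\mathcal O_i^\tau b+W^\dagger\eta_i$ for $i\in\mathcal S$, and $g_i=0$ otherwise. The $qd$ linear equations $B_ig_i=0$ have a nonzero solution $(b,\eta_1,\dots,\eta_q)$.

Each $g_i$ separately lies in $\ker B$, so each $\eta_i$ satisfies (15). This forces $b\ne0$ and gives (14).

*Step 4: case (b).* Here $q=1$. Put $g_1=\mathcal O_1^\tau b_1+W^\dagger\eta$, and $g_i=\mathcal O_i^\tau b_i$ for $i\ge2$. There are $(m+1)n=(2p+2)n$ parameters, so $Bg=0$ for some nonzero choice of them.

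If $b_j\ne0$ for some $j\ge2$, then (14) holds with $\mathcal S=\{j\}$ and $b=b_j$. Otherwise $g$ is supported on sensor 1. Then (15) forces $b_1\ne0$ and gives (14) with $\mathcal S=\{1\}$. ∎

### A.7. Proof of Theorem 4

We use Lebesgue's covering theorem [17]: if finitely many relatively open sets cover an $N$-dimensional box and no point lies in more than $N$ of them, then one of them meets two opposite faces.

It has the following known consequence: a continuous map from the box to $\mathbb R^{N-1}$ is constant on some connected set that meets two opposite faces. To see this, cover $\mathbb R^{N-1}$ by open sets of diameter below $1/l$ with multiplicity at most $N$. The components of their preimages form an open cover of the box with multiplicity at most $N$. After passing to a finite subcover, one component meets two opposite faces. As $l\to\infty$, a subsequence of the closures of these components converges in the Hausdorff metric to the required set.

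Let $q=m-2p$ and $\mathcal S=\{1,\dots,q\}$, and suppose $qd<n+qn$. Use the schedule $\Gamma^t$ for a blinding instant $t$. On the box $\|b\|_\infty\le2E$, $\|\eta_i\|_\infty\le\delta'$ $(i\in\mathcal S)$, define
$$\mathbf y_i=\mathcal O_ib+W^\dagger(\eta_i-W\mathcal O_ib)\quad(i\in\mathcal S),\qquad\mathbf y_i=\mathcal O_ib\quad(i\notin\mathcal S).$$
Thus $W\mathbf y_i=\eta_i$ on $\mathcal S$. These are attack-free data with $x(0)=b$ and $w=0$. By Lemma 3, the measurement noise and the Kalman error are both at most $\kappa(\delta'+Ee^{-\mu t})$. Choose $\delta'$ small and $t$ large so that this is below $\delta/2$.

The map from the box to $(f_i(\mathbf y_i))_{i\in\mathcal S}\in\mathbb R^{qd}$ is constant on a connected set $Z$ that meets two opposite faces. Take two sufficiently close points of $Z$. In the data of the first, replace a single $\mathbf y_i$, $i\in\mathcal S$, by its value at the second. Property (K) applies to both the original and the modified data, and they give the same $\check x$. They therefore give the same $\hat x$, which means that $\eta_i$ is the same at the two points. So each $\eta_i$ is locally constant on $Z$, and hence constant.

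It follows that $Z$ contains two points with $|b-b'|\ge4E$. Split the sensors outside $\mathcal S$ into sets $\mathcal C_1$ and $\mathcal C_2$ of size $p$. At the first point, let the sensors in $\mathcal C_1$ report $\mathcal O_ib'$. At the second, let the sensors in $\mathcal C_2$ report $\mathcal O_ib$. The inputs of $\psi$ coincide, so one of the two errors is at least $2E$. This contradicts (S). ∎

### A.8. Proof of Theorem 5

*Second local estimates.* Let $H_i$ be the orthogonal projection onto the row space of the observability matrix of $(A,C_i)$, and let $H$ stack the $H_i$. By analyticity, there are lags $\ell_{ij}\in(0,1/2)$ for which the rows $C_ie^{-A\ell_{ij}}$ form a basis of that space. Choose $T_0<1/2$ so small that any lags in $[\ell_{ij},\ell_{ij}+T_0]$ still give a basis. By compactness, the pseudo-inverses of these bases are uniformly bounded.

For $t\ge1$, an honest sensor has a sample in each interval $[t-\ell_{ij}-T_0,\ t-\ell_{ij}]$. Take the latest sample in each interval and apply the corresponding pseudo-inverse. This gives
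$$\xi_i=H_ix(t)+e_i,$$
where $e_i$ is linear in the noises on $[t-1,t]$. It is centered Gaussian with uniformly bounded covariance.

If $t<1$ or a required sample is missing, set $\xi_i=0$. For an honest sensor this happens only when $t<1$, and then $e_i=-H_ix(t)$ is again centered Gaussian with bounded covariance. Under any attack, we can therefore write $\xi=Hx(t)+a+e$. Here $a$ is supported on the corrupted blocks, and $e$ is zero on them.

*Compression.* We need a constant matrix $F$ such that
$$F(Hx+a)=0,\ \ a\text{ supported on at most }2p\text{ blocks}\quad\Longrightarrow\quad x=0.\tag{16}$$
For each support, the vectors $Hx+a$ form a subspace of dimension at most $(2p+1)n$. A generic $F$ with $(2p+1)n$ rows is injective on all these subspaces. By $2p$-sparse observability, it satisfies (16).

Alternatively, take $F=\operatorname{blkdiag}(F_i)$, where each $F_i$ has $k=\lceil n/(r+1-2p)\rceil$ rows. Fix a set $\mathcal S$ of $m-2p$ sensors. Select independent rows one at a time from the matrices $H_i$, $i\in\mathcal S$, taking at most $k$ from each. While fewer than $n$ rows have been selected, at most $r-2p$ sensors have used their quota. The other sensors of $\mathcal S$ omit at most $r$ sensors in all, so they supply a further independent row.

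Hence $(F_iH_i)_{i\in\mathcal S}$ has rank $n$ for some choice of the $F_i$, and therefore for a generic choice. A generic choice works for all $\mathcal S$ at once, which is (16).

*Fusion.* The first stage outputs $(\zeta_i,F_i\xi_i)$ for each sensor in the local design, and $(\sum_i\zeta_i,F\xi)$ in the joint design. These have the stated dimensions.

Let $(\tilde x,\tilde a)$ minimize $|F(\xi-H\tilde x-\tilde a)|$ over all $\tilde x$ and all $\tilde a$ supported on at most $p$ blocks. Ties are broken by a fixed order of supports and then by least norm. Comparing with the true pair $(x(t),a)$ gives
$$|F(H(\tilde x-x(t))+\tilde a-a)|\le2|Fe|.$$
There are finitely many supports, so (16) implies $|\tilde x-x(t)|\le\kappa|e|$.

Let $\check x(t)$ be the point nearest to $\sum_i\zeta_i$ in the closed ball of radius $\gamma$ about $\tilde x$. Then
$$|\check x(t)-x(t)|\le\gamma+\kappa|e|,\tag{17}$$
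which gives the first bound in (10).

Without attacks, $\check x\ne\hat x$ requires $|\hat x-x|+\kappa|e|>\gamma$. The Kalman error is centered Gaussian. Its covariance is at most that of the error $H^\dagger e$ of the estimate $H^\dagger\xi$. Gaussian tail bounds give the second bound in (10).

For $\delta$-bounded realizations and $t\ge1$, we have $|e|\le\kappa\delta$. Thus (17) gives (S), and (K) holds when $\delta$ is small relative to $\gamma$.

Finally, the proof of (10) uses only that honest errors $e_i$ are centered Gaussian with bounded covariance. We may therefore replace $\xi_i$ by the output of a KF for the observable part of $(A,C_i)$, run on sensor $i$'s packets alone. Together with $\zeta_i$, this uses at most $2n$ filter states per sensor. ∎

## References

[1] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo, and K. H. Johansson, "Secure filtering against spatio-temporal false data attacks under asynchronous sampling," arXiv:2411.19765.

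[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[3] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," *IEEE Trans. Control Netw. Syst.*, 2017.

[4] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," *IEEE Trans. Autom. Control*, 2018.

[5] X. Liu, Y. Mo, and E. Garone, "Local decomposition of Kalman filters and its application for secure state estimation," *IEEE Trans. Autom. Control*, 2021.

[6] Z. Li and Y. Mo, "Efficient secure state estimation against sparse integrity attack for regular linear system," *Int. J. Robust Nonlinear Control*, 2023.

[7] J. Yan, X. Yang, Y. Mo, and K. You, "A distributed implementation of steady-state Kalman filter," arXiv:2101.10689.

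[8] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo, and K. H. Johansson, "Secure state estimation with asynchronous measurements against malicious measurement-data and time-stamp manipulation," in *Proc. IEEE Conf. Decision and Control*, 2023.

[9] Z. Guo, Y. Ni, W. S. Wong, and L. Shi, "Time synchronization attack and countermeasure for multi-system scheduling in remote estimation," arXiv:1903.07036.

[10] J. Gootzen and M. S. Chong, "Secure estimator design for Lur'e-type systems with nonuniformly and synchronously sampled measurements under attacks," arXiv:2604.23217.

[11] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, 1968.

[12] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\mathbb R)$," arXiv:2411.18766.

[13] F. Liu, Y. Zhang, and P. Tsiotras, "Reachability analysis of the state transition and state covariance matrices for an LTV system," arXiv:2604.24691.

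[14] B. Efron and C. Morris, "Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case," *J. Amer. Statist. Assoc.*, 1971.

[15] V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, 1972.

[16] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[17] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.
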